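# Markov Natural Extension for Overlapping Marginal Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman and Miranda proved that coherent sets of desirable gambles for disjoint groups of finite-valued variables have a smallest epistemically independent product. We remove the assumption of disjointness. Whenever marginals on overlapping groups of variables, with arbitrary possibility spaces, have a coherent joint, they have a smallest one that satisfies all the conditional epistemic independencies given by separation in the associated graph. No further irrelevance statement can be imposed in general. We extend the formula for the independent natural extension to overlapping marginals, and determine, for finite spaces, exactly for which graphs it yields this smallest joint. We also settle two questions left open by De Cooman and Miranda: the independent natural extension of two or more non-trivial variables is never maximal, and the strong product is not associative.

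## 1. Introduction

A set of desirable gambles describes a subject's beliefs by listing the uncertain rewards that she prefers to receiving nothing (Walley, 1991, 2000). With many variables, such a model has to be assembled from smaller ones. The basic result of this kind is Theorem 19 of De Cooman and Miranda (2012), which builds on work by Moral (2005) and by De Cooman, Miranda, and Zaffalon (2011). It states that marginals for separate finite-valued variables have a smallest independent product, their *independent natural extension*, and it gives a formula for this product.

Often, however, the marginals overlap. One expert may assess a disease together with a symptom, and another the same disease together with a test result. Independence must then give way to conditional independence, and the question is whether it can still be imposed without altering what the experts have said.

For precise probabilities the answer is classical. Vorob'ev (1962) determined when marginals that agree on their overlaps must have a joint, and the joint of maximal entropy has the required conditional independencies (Csiszár, 1975; Lauritzen, 1996). Dawid and Lauritzen (1993) and Vejnarová (2013) combine sets of probabilities element by element, under stochastic conditional independence.

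For sets of desirable gambles, Miranda and Zaffalon (2020) studied when overlapping marginals have a joint, without requiring independence. The independent natural extension has itself been generalised in several ways. De Bock and De Cooman (2015) treat directed acyclic graphs, with a separate local model for each variable and each value of its parents. De Bock (2019) treats two variables with infinite spaces, where the conglomerable version may fail to exist (Miranda & Zaffalon, 2015). Van Camp, Blackwell, and Konek (2023) obtain a many-to-one version for choice functions. None of these three extensions allows arbitrary overlapping marginals to be prescribed.

We make three contributions. First, the existence of any coherent joint implies the existence of a smallest one that satisfies all the conditional independencies of the graph, whether or not it has cycles (Theorem 7). This collection of independencies cannot be enlarged (Proposition 9).

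Secondly, we give an explicit formula that always yields the smallest joint satisfying the local independencies. On finite spaces, it is guaranteed to satisfy all the others exactly when the cliques of the graph are disjoint, or at most two in number (Theorem 11). The disjoint case is the theorem of De Cooman and Miranda. On every other graph, infinitely many rounds of inference may be needed.

Thirdly, we answer the two open questions in their Section 8.

Sections 2 and 3 introduce the models and the problem. Section 4 constructs one joint with the required properties, and Section 5 the smallest one. Section 6 determines the scope of the formula, and Section 7 deals with maximal sets and strong products. Four examples needed in Section 6 are worked out in the Appendix.

## 2. Coherent Sets of Desirable Gambles

### 2.1 Basic Notation

Let $N$ be a finite non-empty set, and let each variable $X_n$, $n\in N$, take values in a non-empty set $\mathcal X_n$, which may be infinite. For $R\subseteq N$, let $\mathcal X_R:=\times_{n\in R}\mathcal X_n$, and let $\mathcal G(\mathcal X_R)$ be the space of *gambles*, or bounded real functions, on $\mathcal X_R$. We regard it as a subspace of $\mathcal G(\mathcal X_N)$. The indicator of $X_R=x_R$ is $\mathbb I_{x_R}$, and it equals 1 when $R=\emptyset$. We write $f>0$ when $f\geq0$ and $f\neq0$, and denote the set of these positive gambles by $\mathcal G_{>0}$. The set of positive linear combinations of elements of $\mathcal A$ is $\mathrm{posi}(\mathcal A)$.

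A set of gambles $\mathcal D$ is *coherent* if

D1. $0\notin\mathcal D$;

D2. $\mathcal G_{>0}\subseteq\mathcal D$;

D3. $\mathrm{posi}(\mathcal D)=\mathcal D$.

Its *marginals* $\mathrm{marg}_R(\mathcal D):=\mathcal D\cap\mathcal G(\mathcal X_R)$ are then coherent too. A coherent set is *maximal* if it contains $f$ or $-f$ for every $f\neq0$.

### 2.2 Mass Functions

All our mass functions $p$ have finite support. We write $p(f)$ for the expectation of $f$, and $p(x_R)$ for $p(\mathbb I_{x_R})$. A *grid* is a product $\times_{n\in N}\mathcal Y_n$ of finite non-empty sets $\mathcal Y_n\subseteq\mathcal X_n$. The next lemma adapts Lemmas 2 and 3 of De Cooman and Miranda (2012).

**Lemma 1.** *Let $\mathcal B$ be a finite subset of a coherent set $\mathcal D$. There is a mass function $q$ whose support is a grid, and such that $q(g)>0$ for all $g\in\mathcal B$. Given any $f\notin\mathcal D\cup\{0\}$, we can also require that $q(f)<0$. If $\mathcal X_N$ is finite, the grid can be taken to be $\mathcal X_N$.*

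*Proof.* Let $\mathcal B'$ consist of the gambles in $\mathcal B$, the constant 1 and, if $f$ is given, $-f$. No convex combination of $\mathcal B'$ is everywhere non-positive, since this would either contradict coherence or imply that $f\in\mathcal D$. For each $x\in\mathcal X_N$, the weight vectors whose combination is positive at $x$ form an open subset of the simplex of weights. These sets cover the simplex, so finitely many of them do. Take any grid containing the corresponding points. By the minimax theorem, some mass function on this grid gives positive expectation to every element of $\mathcal B'$. Mix it with a small enough amount of the uniform mass function on the grid. □

Suppose for the rest of this section that $\mathcal X_N$ is finite. The *credal set* of a coherent $\mathcal D$ is
$$\mathcal K(\mathcal D):=\{p\colon p(f)\geq0\text{ for all }f\in\mathcal D\}.$$
It is non-empty, compact and convex. By the separating hyperplane theorem,
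$$\big(p(f)>0\text{ for all }p\in\mathcal K(\mathcal D)\big)\Rightarrow f\in\mathcal D.\tag{1}$$
Conversely, a non-empty compact set $K$ of mass functions determines the coherent set of *strictly desirable* gambles
$$\mathcal D[K]:=\mathcal G_{>0}\cup\{f\colon p(f)>0\text{ for all }p\in K\}.$$
Its credal set is the convex hull of $K$. Its marginal on $R$ is $\mathcal D[K_R]$, where $K_R$ is the set of $R$-marginals of the elements of $K$.

## 3. Overlapping Marginals and Conditional Irrelevance

Fix a family $\mathcal H$ of non-empty sets with union $N$, and for each $C\in\mathcal H$ a coherent set $\mathcal D_C$ of gambles on $\mathcal X_C$.

**Definition 1.** *A* joint *is a coherent set $\mathcal D$ of gambles on $\mathcal X_N$ with $\mathrm{marg}_C(\mathcal D)=\mathcal D_C$ for all $C\in\mathcal H$. The marginals are* compatible *if they have a joint.*

Every joint includes the natural extension
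$$\mathcal E:=\mathrm{posi}\Big(\mathcal G_{>0}\cup\bigcup_{C\in\mathcal H}\mathcal D_C\Big).$$
For compatible marginals, $\mathcal E$ is therefore the smallest joint.

Let $G$ be the undirected graph on $N$ in which two nodes are adjacent when some $C\in\mathcal H$ contains both. For pairwise disjoint, possibly empty, sets $I,O,S\subseteq N$, we write $I\perp O\mid S$ when every path from $I$ to $O$ meets $S$. We call such a separation *local* if $O\cup S\subseteq C$ for some $C\in\mathcal H$.

As in De Cooman and Miranda (2012, Section 9), a set $\mathcal D$ makes $X_I$ *epistemically irrelevant* to $X_O$, conditional on $X_S$, when
$$\mathbb I_{x_S}f\in\mathcal D\Leftrightarrow\mathbb I_{x_I}\mathbb I_{x_S}f\in\mathcal D\quad\text{for all }f\in\mathcal G(\mathcal X_O),\ x_S\in\mathcal X_S,\ x_I\in\mathcal X_I.\tag{2}$$
Every coherent set satisfies this if $I$ or $O$ is empty.

**Definition 2.** *A* Markov product *is a joint that satisfies (2) whenever $I\perp O\mid S$. A* local product *is a joint that satisfies (2) for every local separation.*

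Separation is symmetric in $I$ and $O$, so a Markov product expresses conditional epistemic independence. When $\mathcal H$ consists of singletons, the Markov products are precisely the independent products of De Cooman and Miranda, and local products express many-to-one independence.

In that case, a variable can be eliminated by averaging over it with a fixed mass function. For overlapping marginals this fails, because an admissible distribution for one variable depends on the distribution of its neighbours. We therefore begin by constructing a Markov product that need not be the smallest.

## 4. The Gibbs Product

Let $\mathcal V:=\sum_{C\in\mathcal H}\mathcal G(\mathcal X_C)$. We call a mass function *Gibbs* if its support is a grid, on which it equals $\exp(v)$ for some $v\in\mathcal V$. The next two facts are classical (Csiszár, 1975; Lauritzen, 1996), and we include their short proofs.

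**Lemma 2.** *If the support of $q$ is a grid, then there is a Gibbs mass function $p$ with $p(f)=q(f)$ for all $f\in\mathcal V$.*

*Proof.* Let $p$ have maximal entropy among the mass functions on this grid that agree with $q$ on $\mathcal V$. If $p$ vanished somewhere on the grid, the entropy would have derivative $+\infty$ in the direction $q-p$, which is impossible. So $p$ is positive there, and the derivative vanishes in every direction orthogonal to the restriction of $\mathcal V$ to the grid. Since $\mathcal V$ contains the constants, $\log p$ belongs to this restriction. □

**Lemma 3.** *Let $p$ be Gibbs and $I\perp O\mid S$. Then for all $u\in\mathcal G(\mathcal X_I)$, $f\in\mathcal G(\mathcal X_O)$ and $x_S\in\mathcal X_S$,*
$$p(x_S)\,p(u\mathbb I_{x_S}f)=p(u\mathbb I_{x_S})\,p(\mathbb I_{x_S}f).$$

*Proof.* Let $A$ be the set of nodes reachable from $O$ without meeting $S$, and let $B:=N\setminus(A\cup S)$. Then $O\subseteq A$, $I\subseteq B$, and no $C\in\mathcal H$ meets both $A$ and $B$. Hence $p(x_S,\cdot)$ is the product of a function of $x_A$ and a function of $x_B$. □

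For a finite set $\mathcal B\subseteq\bigcup_{C\in\mathcal H}\mathcal D_C$, let $\Gamma(\mathcal B)$ be the set of Gibbs mass functions $p$ with $p(g)>0$ for all $g\in\mathcal B$. We define the *Gibbs product* by
$$\mathcal D^{\odot}:=\{f\colon\text{for some such }\mathcal B,\ p(f)>0\text{ for all }p\in\Gamma(\mathcal B)\}.\tag{3}$$
Related ways of describing independence, through non-Archimedean product measures or limits of positive ones, are used by Blume, Brandenburger, and Dekel (1991) and by Kohlberg and Reny (1997).

For $x\in\mathcal X_N$, put $\mathcal B_x:=\{\mathbb I_{x_C}\colon C\in\mathcal H\}$. The grid of any $p\in\Gamma(\mathcal B_x)$ contains every coordinate of $x$, so $p(x)>0$.

**Proposition 4 (Coherence).** *If the marginals are compatible, then $\mathcal D^\odot$ is coherent and includes $\mathcal E$.*

*Proof.* D1. Apply Lemma 1 to $\mathcal B\subseteq\mathcal E$, and then Lemma 2. Since $\mathcal B\subseteq\mathcal V$, this shows that no $\Gamma(\mathcal B)$ is empty.

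D2. If $f\geq0$ and $f(x)>0$, take $\mathcal B=\mathcal B_x$.

D3. This follows from $\Gamma(\mathcal B\cup\mathcal B')=\Gamma(\mathcal B)\cap\Gamma(\mathcal B')$.

Finally, $\mathcal B=\{g\}$ shows that each $g\in\mathcal D_C$ belongs to $\mathcal D^\odot$. □

**Proposition 5 (Marginalisation).** *If the marginals are compatible, then $\mathcal D^\odot\cap\mathcal V=\mathcal E\cap\mathcal V$. In particular, $\mathcal D^\odot$ is a joint.*

*Proof.* By Proposition 4, it suffices to exclude from $\mathcal D^\odot$ any non-zero $f\in\mathcal V\setminus\mathcal E$. For any $\mathcal B$, Lemma 1 provides a $q$ that is positive on $\mathcal B$ and has $q(f)<0$. Lemma 2 turns it into a $p\in\Gamma(\mathcal B)$ with $p(f)<0$. Hence $f\notin\mathcal D^\odot$. The last statement follows because $\mathcal E$ is a joint and $\mathcal G(\mathcal X_C)\subseteq\mathcal V$. □

**Proposition 6 (Conditioning).** *Let $I\perp O\mid S$. For every gamble $u>0$ on $\mathcal X_I$, every $f\in\mathcal G(\mathcal X_O)$ and every $x_S\in\mathcal X_S$,*
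$$\mathbb I_{x_S}f\in\mathcal D^\odot\Leftrightarrow u\mathbb I_{x_S}f\in\mathcal D^\odot.$$

*Proof.* Extend $x_S$ to a point $x$ with $u(x_I)>0$. Enlarging $\mathcal B$ in (3) does no harm, so we may assume that $\mathcal B\supseteq\mathcal B_x$. Then $p(x_S)>0$ and $p(u\mathbb I_{x_S})>0$ for all $p\in\Gamma(\mathcal B)$. By Lemma 3, $p(\mathbb I_{x_S}f)$ and $p(u\mathbb I_{x_S}f)$ have the same sign. □

## 5. Markov Natural Extension

We now turn to the smallest products. Let $\mathcal A^{\mathrm{irr}}_C$ be the set of all gambles $\mathbb I_{x_I}\mathbb I_{x_S}f$ for which
$$I\perp O\mid S,\qquad O\cup S\subseteq C,\qquad f\in\mathcal G(\mathcal X_O),\qquad\mathbb I_{x_S}f\in\mathcal D_C.$$
Taking $I=S=\emptyset$ and $O=C$ shows that it includes $\mathcal D_C$. Define
$$\mathcal D^{\otimes}:=\mathrm{posi}\Big(\mathcal G_{>0}\cup\bigcup_{C\in\mathcal H}\mathcal A^{\mathrm{irr}}_C\Big).\tag{4}$$
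For finite spaces and singletons $C$, this is the independent natural extension $\otimes_{n\in N}\mathcal D_n$ of De Cooman and Miranda (2012, Eq. (18)).

Call two gambles *partners* if they are the two gambles in an instance of (2) with $I\perp O\mid S$, in either order. Let
$$\mathcal F_0:=\mathcal D^\otimes,\qquad\mathcal F_{t+1}:=\mathrm{posi}\big(\mathcal F_t\cup\{g\colon g\text{ has a partner in }\mathcal F_t\}\big),\qquad\mathcal D^{\mathrm M}:=\bigcup_{t\geq0}\mathcal F_t.\tag{5}$$

**Theorem 7 (Markov natural extension).** *For any possibility spaces, any family $\mathcal H$ and any coherent marginals $\mathcal D_C$, $C\in\mathcal H$, the following are equivalent:*

(i) *the marginals are compatible;*

(ii) *$\mathcal D^\otimes$ is their smallest local product;*

(iii) *$\mathcal D^{\mathrm M}$ is their smallest Markov product.*

*In that case $\mathcal E\subseteq\mathcal D^\otimes\subseteq\mathcal D^{\mathrm M}\subseteq\mathcal D^\odot$, and these four sets have the same intersection with $\mathcal V$.*

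We call $\mathcal D^{\mathrm M}$ the *Markov natural extension* of the marginals.

*Proof.* Each of (ii) and (iii) implies (i), so assume (i). Every local product includes the sets $\mathcal A^{\mathrm{irr}}_C$, and hence $\mathcal D^\otimes$. By induction on $t$, every Markov product includes $\mathcal D^{\mathrm M}$.

Propositions 4–6 show that $\mathcal D^\odot$ is a Markov product, which gives the chain of inclusions. Proposition 5 gives the statement about $\mathcal V$. The convex cones $\mathcal D^\otimes$ and $\mathcal D^{\mathrm M}$ lie between two joints, so they are joints themselves. Since $\mathcal D^{\mathrm M}$ contains all partners of its elements, (iii) follows.

For (ii), consider an instance of (2) with $I\perp O\mid S$ and $O\cup S\subseteq C$, and suppose that one of its two gambles belongs to $\mathcal D^\otimes$. Then it belongs to $\mathcal D^\odot$, so Proposition 6 yields
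$$\mathbb I_{x_S}f\in\mathcal D^\odot\cap\mathcal G(\mathcal X_C)=\mathcal D_C.$$
Both gambles therefore belong to $\mathcal A^{\mathrm{irr}}_C\subseteq\mathcal D^\otimes$. □

The last statement says more than that the marginals are preserved: the independence assessments do not affect the desirability of any sum $\sum_{C\in\mathcal H}f_C(X_C)$.

**Remark 1.** On infinite spaces, De Bock (2019) advocates requiring irrelevance of all non-empty events about $X_I$, rather than of its values only. Proposition 6 holds for every $u>0$. So Theorem 7 and its proof remain valid if $\mathbb I_{x_I}$ is replaced, in (2), (4) and (5), by the indicator of an arbitrary non-empty subset of $\mathcal X_I$. Neither version imposes conglomerability. □

The family $\mathcal H$ has the *running intersection property* if it can be ordered as $C_1,\dots,C_r$ in such a way that, for each $j>1$, the set $C_j\cap\bigcup_{i<j}C_i$ is included in some $C_i$ with $i<j$. Miranda and Zaffalon (2020) proved that coherent marginals on such a family are compatible whenever any two of them have the same marginal on their common variables. With Theorem 7 this gives:

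**Corollary 8.** *If $\mathcal H$ has the running intersection property, then the marginals have a smallest Markov product if and only if $\mathrm{marg}_{C\cap C'}(\mathcal D_C)=\mathrm{marg}_{C\cap C'}(\mathcal D_{C'})$ for all $C,C'\in\mathcal H$.*

No irrelevance statement can be added to those in Theorem 7.

**Proposition 9 (Optimality).** *Let $I,O,S$ be pairwise disjoint, and suppose that $I\perp O\mid S$ fails. Then there are compatible marginals on binary spaces such that no joint satisfies (2).*

*Proof.* Take a path that avoids $S$ and leads from a node of $I$ to some $o\in O$. Let $z\in\{0,1\}^N$ be 1 on this path and 0 elsewhere. Let $q$ be uniform on $\{0,z\}$, and consider the marginals of $\mathcal D[\{q\}]$.

Let $\mathcal D$ be any joint, and $p\in\mathcal K(\mathcal D)$. Then $p$ has the same $C$-marginals as $q$. So under $p$, the variables off the path are zero, and those on it are equal to each other and uniform. Hence $\mathcal K(\mathcal D)=\{q\}$. For $f:=3/4-X_o$ we find $q(\mathbb I_{z_S}f)=1/4$ and $q(\mathbb I_{z_I}\mathbb I_{z_S}f)=-1/8$. The first gamble belongs to $\mathcal D$ by (1), and the second does not. □

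## 6. The Scope of the Explicit Formula

From now on, all possibility spaces are finite. In this section, we start from a graph $G$ and let $\mathcal H$ be its set of *cliques*, or maximal complete subsets. We ask when the iteration (5) is needed.

For a set $K$ of mass functions that all give $x_S$ positive probability, let $K(O|x_S)$ be the set of their conditional mass functions $p(\cdot|x_S)$ on $\mathcal X_O$. The following lemma rests on the usual credal set formulation of epistemic irrelevance (Walley, 1991, Chapter 9; de Campos & Cozman, 2007).

**Lemma 10.** *Let $K$ be a non-empty compact set of mass functions on $\mathcal X_N$. Let $\mathcal D^{\mathrm M}$ be the Markov natural extension of the marginals $\mathcal D[K_C]$, and let $K^*:=\mathcal K(\mathcal D^{\mathrm M})$.*

(i) *The $C$-marginal of each $p\in K^*$ lies in the convex hull of $K_C$.*

(ii) *Let $I\perp O\mid S$, and let $x_S$ have positive probability throughout $K^*$. For all $p\in K^*$ and all $x_I$ with $p(x_S,x_I)>0$, we have $p(\cdot|x_S,x_I)\in K^*(O|x_S)$. Consequently:*

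  (a) *if $f\in\mathcal G(\mathcal X_O)$ and $p(\mathbb I_{x_S}f)=0$ throughout $K^*$, then $p(\mathbb I_{x_I}\mathbb I_{x_S}f)=0$ throughout $K^*$;*

  (b) *if $p\in K^*$ and $p(\cdot|x_S)$ is an extreme point of $K^*(O|x_S)$, then $X_I$ and $X_O$ are stochastically independent under $p$, given $x_S$.*

(iii) *If $p\in K$ is a limit of everywhere positive Gibbs mass functions, then $p\in K^*$.*

(iv) *Suppose that every $p\in K$ is everywhere positive, and satisfies $p(\cdot|x_S,x_I)\in K(O|x_S)$ for all $I\perp O\mid S$ and all $x_S,x_I$. Then $K\subseteq K^*$.*

*Proof.* (i). This holds because $\mathcal D[K_C]\subseteq\mathcal D^{\mathrm M}$.

(ii). The set $K^*(O|x_S)$ is compact and convex. If it did not contain $p(\cdot|x_S,x_I)$, there would be an $f\in\mathcal G(\mathcal X_O)$ with $p(f|x_S,x_I)<0$ and $q(f|x_S)>0$ for all $q\in K^*$. By (1) and (2), $\mathbb I_{x_I}\mathbb I_{x_S}f\in\mathcal D^{\mathrm M}$, contradicting $p\in K^*$. Now (a) is immediate. For (b), note that $p(\cdot|x_S)$ is a mixture of the $p(\cdot|x_S,x_I)$, which must all coincide with it.

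(iii). Each gamble in a finite set $\mathcal B\subseteq\bigcup_C\mathcal D[K_C]$ is positive or has positive $p$-expectation. So the approximating mass functions eventually belong to $\Gamma(\mathcal B)$. Hence $p\in\mathcal K(\mathcal D^\odot)\subseteq K^*$.

(iv). Here $\mathcal D[K]$ consists of the gambles with positive expectation throughout $K$. It suffices to show that it is a Markov product, for it then includes $\mathcal D^{\mathrm M}$. Let $p\in K$ minimise $p(f|x_S)$, with minimum $m$. By assumption, $q(f|x_S,x_I)\geq m$ for all $q\in K$ and all $x_I$. The numbers $p(f|x_S,x_I)$ average to $m$ with positive weights, so they all equal $m$. Hence $\min_{q\in K}q(f|x_S,x_I)=m$ for every $x_I$, which gives (2). □

A *rational polytope* is the convex hull of finitely many points with rational coordinates.

**Theorem 11 (Dichotomy).** *For a graph $G$, the following are equivalent, where (ii)–(iv) range over all finite spaces and all compatible marginals on the cliques:*

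(i) *the cliques of $G$ are pairwise disjoint, or there are at most two of them;*

(ii) *$\mathcal D^{\mathrm M}=\mathcal D^\otimes$;*

(iii) *$\mathcal D^{\mathrm M}=\mathcal F_t$ for some $t$, which may depend on the marginals;*

(iv) *if every marginal has the form $\mathcal D[K_C]$ for a rational polytope $K_C$, then $\mathcal K(\mathcal D^{\mathrm M})$ is a rational polytope.*

*Proof.* (i)⇒(ii). We must verify (2) for $\mathcal D^\otimes$ when $I\perp O\mid S$ and $I,O$ are non-empty.

Suppose first that the cliques are disjoint. Then $\mathcal D^\otimes$ is generated by the positive gambles and the gambles $\mathbb I_{x_J}g$ with $g\in\mathcal D_C$ and $J\cap C=\emptyset$. Let $A$ be the union of the cliques that meet $O$, let $B:=N\setminus A$, and let $\mathcal D^\otimes_A$ be the set (4) for the cliques within $A$. We claim that
$$\mathbb I_{x_J}h\in\mathcal D^\otimes\Leftrightarrow h\in\mathcal D^\otimes_A\quad\text{for all }h\in\mathcal G(\mathcal X_A),\ J\subseteq B,\ x_J\in\mathcal X_J.$$
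The implication '⇐' is clear from the generators. For '⇒', write $\mathbb I_{x_J}h$ as a finite sum of generators. For each clique $C\subseteq B$, Lemma 1 gives an everywhere positive mass function $r_C$ with positive expectation for all gambles from $\mathcal D_C$ used in this sum. Average over $X_B$ with the product of the $r_C$. Each generator becomes an element of $\mathcal D^\otimes_A$, and $\mathbb I_{x_J}h$ becomes a positive multiple of $h$. This proves the claim. Since $I\subseteq B$, both sides of (2) are now equivalent to $\mathbb I_{x_{S\cap A}}f\in\mathcal D^\otimes_A$.

Suppose next that there are two cliques $A\cup Y$ and $B\cup Y$, with $A,B,Y$ disjoint. The nodes in $Y$ are adjacent to all others, so $Y\subseteq S$. By symmetry, we may assume that $O\subseteq A$ and $I\subseteq B$. For every $J\subseteq B$, the separation $J\perp O\mid S\setminus B$ is local. By Theorem 7(ii), both sides of (2) are equivalent to $\mathbb I_{x_{S\setminus B}}f\in\mathcal D^\otimes$.

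(ii)⇒(iii). Take $t=0$.

(iii)⇒(iv). Call a set of gambles *semilinear* if it is a finite union of solution sets of finite systems of homogeneous rational linear inequalities, strict or not. By Fourier–Motzkin elimination, this class is closed under finite sums, and under images and preimages by rational linear maps. The posi of a finite union of convex cones is the union of the sums of their non-empty subfamilies. Since the marginals are semilinear, so is every $\mathcal F_t$. The closure of each non-empty solution set is generated by finitely many rational gambles, so $\mathcal K(\mathcal F_t)$ is a rational polytope.

(iv)⇒(i). The Appendix shows that (iv) fails for four graphs on four nodes: the cycle, the star, the path, and a three-node path together with an isolated node. It then also fails for any $G$ that has one of these as an induced subgraph. To see this, give the remaining variables singleton spaces. A separation in $G$ restricts to one in the subgraph, and a separation in the subgraph becomes one in $G$ when the remaining nodes are added to $S$. So the Markov products are the same.

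Assume therefore that $G$ has none of these induced subgraphs, and that its cliques are not pairwise disjoint. Then there are distinct non-adjacent nodes $a,b$ with a common neighbour $y$. Every other node is adjacent to $a$ or $b$, since it would otherwise form, with $a,y,b$, a star or a path with an isolated node. Let $Y$ be the set of common neighbours of $a$ and $b$. Let $A$ consist of $a$ and its remaining neighbours, and define $B$ similarly. These three sets partition $N$, and:

- two non-adjacent nodes of $Y$ would form a cycle with $a$ and $b$;
- non-adjacent $a'\in A$ and $y'\in Y$ would give the induced path $a',a,y',b$;
- adjacent $a'\in A$ and $b'\in B$ would give the induced path $a,a',b',b$;
- two non-adjacent nodes of $A$ would form a star with $y$ and $b$.

The same holds with $A$ and $B$ interchanged. So the only cliques are $A\cup Y$ and $B\cup Y$. □

For a graph without edges, Theorems 7 and 11 together reduce to Theorem 19 of De Cooman and Miranda (2012). Compatibility is automatic there: products of the mass functions from Lemma 1 show that $\mathcal E$ is a joint.

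## 7. Maximal Coherent Sets and Strong Products

Let $\mathcal H$ now consist of singletons, and write $\odot_{n\in N}\mathcal D_n$ for the Gibbs product. For finite $\mathcal B_n\subseteq\mathcal D_n$, let $U(\mathcal B_n)$ be the set of everywhere positive mass functions on $\mathcal X_n$ that are positive on $\mathcal B_n$. It is non-empty, convex and relatively open. By (3), $f\in\odot_{n\in N}\mathcal D_n$ if and only if there are $\mathcal B_n$ such that $p(f)>0$ for all products $p=\times_{n\in N}p_n$ with $p_n\in U(\mathcal B_n)$.

### 7.1 The Independent Natural Extension Is Never Maximal

De Cooman and Miranda (2012, Proposition 23) proved the following for two binary variables, and asked whether it holds in general.

**Proposition 12.** *If at least two of the spaces $\mathcal X_n$ have more than one element, then $\otimes_{n\in N}\mathcal D_n$ is not maximal.*

*Proof.* Let these spaces be $\mathcal X_1$ and $\mathcal X_2$. The marginals of a maximal set are maximal, so we may assume that $\mathcal D_1$ and $\mathcal D_2$ are. For $k=1,2$, choose $q_k\in\mathcal K(\mathcal D_k)$ and a non-zero gamble $f_k$ on $\mathcal X_k$ with $q_k(f_k)=0$. After a change of sign if needed, $f_k\in\mathcal D_k$. Neither gamble is constant, so $h:=f_1-f_2\neq0$.

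Consider any finite sets $\mathcal B_n\subseteq\mathcal D_n$ with $f_2\in\mathcal B_2$, and choose $r_n\in U(\mathcal B_n)$. Replace $r_1$ by $(1-\epsilon)q_1+\epsilon r_1$, which still belongs to $U(\mathcal B_1)$. The product gives $h$ the expectation $\epsilon r_1(f_1)-r_2(f_2)$, which is negative for small $\epsilon>0$. So $h$ is not in the Gibbs product, and by symmetry neither is $-h$. By Theorem 7, neither belongs to $\otimes_{n\in N}\mathcal D_n$. □

### 7.2 The Strong Product Is Not Associative

The *strong product* $\boxtimes_{n\in N}\mathcal D_n$ is the intersection of the sets $\otimes_{n\in N}\mathcal M_n$ over all maximal $\mathcal M_n\supseteq\mathcal D_n$. De Cooman and Miranda (2012, Section 8.2) conjectured that it is associative. This fails already for three coins, each of which is only judged more likely to land heads than tails.

**Theorem 13.** *For $n=1,2,3$, let $\mathcal X_n=\{0,1\}$ and let $\mathcal D_n$ be the smallest coherent set containing $\mathbb I_1-\mathbb I_0$. Then $(\mathcal D_1\boxtimes\mathcal D_2)\boxtimes\mathcal D_3$ is included neither in $\mathcal D_1\boxtimes(\mathcal D_2\boxtimes\mathcal D_3)$ nor in $\boxtimes_{n=1}^3\mathcal D_n$.*

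*Proof.* Write $[x]$ for the indicator of the point $x$, and let
$$h:=2[111]-[110]-2[101]+2[100]+[001]-2[000].$$
Consider maximal sets $\mathcal M\supseteq\mathcal D_1\boxtimes\mathcal D_2$ and $\mathcal M'\supseteq\mathcal D_3$. As $\mathcal M$ includes $\mathcal D_1\otimes\mathcal D_2$, the set $\mathcal M\otimes\mathcal M'$ contains $[y]-[x]$ whenever $y$ arises from $x$ by changing one 0 into a 1. Let $g:=[11]-2[10]+[00]$, a gamble on $\mathcal X_1\times\mathcal X_2$. Then
$$\begin{aligned}h&=X_3\,g+([111]-[110])+2([100]-[000])\\&=(1-X_3)(-g)+2([111]-[101])+([001]-[000]).\end{aligned}$$
One of $g$ and $-g$ belongs to $\mathcal M$, so one of these lines shows that $h\in\mathcal M\otimes\mathcal M'$. Hence $h\in(\mathcal D_1\boxtimes\mathcal D_2)\boxtimes\mathcal D_3$.

Next, let $\Sigma f$ be the sum of the values of $f$. Call a vector lexicographically positive if it is non-zero and its first non-zero entry is positive. Define $\mathcal M_n$ and $\mathcal M_{23}$ as the sets of gambles $f$ on $\mathcal X_n$ and on $\mathcal X_2\times\mathcal X_3$ for which, respectively,
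$$\big(\Sigma f,\ f(1)\big)\quad\text{and}\quad\big(\Sigma f,\ -f(00),\ f(11),\ f(01)\big)$$
are lexicographically positive. These sets are maximal, and $\mathcal M_n\supseteq\mathcal D_n$. Each generator of $\mathcal M_2\otimes\mathcal M_3$ has a positive sum, or is a positive multiple of $[01]-[00]$, $[10]-[00]$, $[11]-[01]$ or $[11]-[10]$. So
$$\mathcal M_{23}\supseteq\mathcal M_2\otimes\mathcal M_3\supseteq\mathcal D_2\boxtimes\mathcal D_3.$$
It follows that $\mathcal M_1\otimes\mathcal M_{23}$ includes $\mathcal D_1\boxtimes(\mathcal D_2\boxtimes\mathcal D_3)$. It also includes $\otimes_{n=1}^3\mathcal M_n$, and hence $\boxtimes_{n=1}^3\mathcal D_n$.

Let $\Lambda f:=f(101)+f(110)+f(111)$. Every generator of $\mathcal M_1\otimes\mathcal M_{23}$ has a non-negative sum, and those with sum zero have $\Lambda\geq0$. Indeed, for such a generator $\mathbb I_{(x_2,x_3)}f$ with $f\in\mathcal M_1$, the value of $\Lambda$ is 0 or $f(1)$. For $\mathbb I_{x_1}f$ with $f\in\mathcal M_{23}$, it is 0 or $-f(00)$. Hence every element of $\mathcal M_1\otimes\mathcal M_{23}$ with sum zero has $\Lambda\geq0$. But $\Sigma h=0$ and $\Lambda h=-1$. □

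### 7.3 An Associative Alternative

The Gibbs product has the properties that were hoped for from the strong product. For finitely generated marginals it is, apart from the zero gamble, the injective tensor product of polyhedral cones (see van Dobben de Bruyn, 2020), whose associativity is well known.

**Proposition 14.** *Let $\mathcal D_n$, $n\in N$, be coherent.*

(i) *If $N_1,N_2$ partition $N$, then $(\odot_{n\in N_1}\mathcal D_n)\odot(\odot_{n\in N_2}\mathcal D_n)=\odot_{n\in N}\mathcal D_n$.*

(ii) *$\odot_{n\in N}\mathcal D_n$ is the intersection of the sets $\odot_{n\in N}\mathcal M_n$ over all maximal $\mathcal M_n\supseteq\mathcal D_n$.*

(iii) *$\odot_{n\in N}\mathcal D_n$ includes $\boxtimes_{n\in N}\mathcal D_n$, and has the same credal set.*

*Proof.* We start with an observation. If $f\neq0$ and $p(f)\geq0$ for all products $p$ of elements of the $U(\mathcal B_n)$, then $p(f)>0$ for all of them. Indeed, a non-negative affine function on an open set vanishes identically if it has a zero. Applied to one factor at a time, this shows that a single zero makes $p(f)$ vanish on all these products. Since each $U(\mathcal B_n)$ spans $\mathbb R^{\mathcal X_n}$, it would follow that $f=0$.

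(i). Any finite subset of $\odot_{n\in N_k}\mathcal D_n$ has positive expectations under all products from suitable $U(\mathcal B_n)$, $n\in N_k$. This gives '⊆'.

Conversely, let the sets $\mathcal B_n$ show that $f\in\odot_{n\in N}\mathcal D_n$. Let $W_k$ be the convex hull of the products of elements of the $U(\mathcal B_n)$, $n\in N_k$. Its closure is a polytope of full dimension in the simplex. So there is a finite set $\mathcal C_k$ of non-zero gambles, corresponding to its facets, with non-negative expectations on $W_k$ and such that every mass function that is positive on $\mathcal C_k$ belongs to $W_k$. By the observation, $\mathcal C_k\subseteq\odot_{n\in N_k}\mathcal D_n$. As $(q_1\times q_2)(f)>0$ for all $q_k\in W_k$, the sets $\mathcal C_1,\mathcal C_2$ show that $f$ belongs to the left-hand side.

(ii). Let $f\notin\odot_{n\in N}\mathcal D_n$. Because the sets $\mathcal B_n$ are finite, Zorn's lemma gives a maximal family of coherent sets $\mathcal D_n'\supseteq\mathcal D_n$ whose Gibbs product omits $f$. Suppose that some $\mathcal D_k'$ contains neither $g$ nor $-g$, where $g\neq0$. Either gamble can be added coherently, and either addition puts $f$ in the product. So there are finite $\mathcal B_n\subseteq\mathcal D_n'$ such that $p(f)>0$ whenever $p_n\in U(\mathcal B_n)$ for all $n$ and $p_k(g)\neq0$. By continuity and the observation, the condition $p_k(g)\neq0$ can be dropped, a contradiction. Hence all $\mathcal D_n'$ are maximal. The other inclusion is clear.

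(iii). The inclusion follows from (ii) and $\otimes_{n\in N}\mathcal M_n\subseteq\odot_{n\in N}\mathcal M_n$. By De Cooman and Miranda (2012, Theorem 28), the credal set of the strong product is the closed convex hull of the products of elements $p_n\in\mathcal K(\mathcal D_n)$. Each such $p_n$ lies in the closure of every $U(\mathcal B_n)$, so these products also belong to the credal set of the Gibbs product. □

## 8. Conclusions

The existence of a most conservative independent product does not depend on the marginals being disjoint. Compatibility is enough, and it allows exactly the conditional irrelevancies given by graph separation to be imposed in general. The explicit formula (4) always captures the local ones. It is guaranteed to capture all of them only when the cliques are disjoint or at most two in number.

For the other graphs we have described the Markov natural extension as an increasing union, which by Theorem 11 need not be attained at any finite stage. We have not given an algorithm that decides membership in it. It would also be interesting to know which precise marginals on a graph with cycles have a precise Markov natural extension, as those in Section A.1 do.

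## Appendix A. Examples

In each example we specify a compact set $K$ whose clique marginals $K_C$ are rational polytopes, and show that the set $K^*$ of Lemma 10 is not a rational polytope. On a tree, a mass function defined by a root distribution and transition probabilities is a limit of everywhere positive Gibbs ones, as can be seen by perturbing these factors. So Lemma 10(iii) gives $K\subseteq K^*$ in Sections A.2 and A.3.

### A.1 The Cycle

Consider binary variables on the cycle $1,2,3,4$. Let $K$ contain only the uniform mass function on $\{0000,1010,0101\}$. For every $p\in K^*$, each variable equals 1 with probability $1/3$, and adjacent variables are never both 1.

Put $v(p):=3p(1010)$ and $w(p):=3p(0101)$, both in $[0,1]$. The event $E:=\{X_2=X_4=0\}$ has probability $(1+w(p))/3>0$, and
$$p(X_1=1|E)=\frac1{1+w(p)},\qquad p(X_1=1|E,X_3=1)=v(p).$$
Since $1\perp3\mid\{2,4\}$, Lemma 10(ii) shows that $v(p)=\phi(w(q))$ for some $q\in K^*$, where $\phi(s):=1/(1+s)$. The same holds with $v$ and $w$ interchanged. So the non-empty set $W$ of all values of $v$ and $w$ on $K^*$ satisfies $W\subseteq\phi(W)$. As $\phi\circ\phi$ is a contraction on $[0,1]$, $W$ contains only the fixed point $(\sqrt5-1)/2$. Hence $p(1010)=(\sqrt5-1)/6$ throughout $K^*$, which therefore has no rational point.

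### A.2 The Star

Let the centre $Y$ take values in $\{a,0,1\}$, and let the leaves $X_1,X_2,X_3$ be binary. For $\theta\in[0,1]$, let $p_\theta$ give $Y=a,0,1$ the probabilities $1/2$, $(1-\theta)/2$, $\theta/2$. Given $a$, the leaves are independent and equal 1 with probability $\theta$. Otherwise they are zero. Let $K:=\{p_\theta\colon\theta\in[0,1]\}$. The edge marginals are affine in $\theta$, and so form rational segments.

Every $p\in K^*$ has $p(X_n|a)=\theta$ for $n=1,2,3$, where $\theta=2p(Y=1)$. In particular, $p(\mathbb I_a(X_2-X_3))=0$. Lemma 10(ii)(a), with $1\perp\{2,3\}\mid Y$, gives
$$p(X_1X_2|a)=p(X_1X_3|a).$$
If $p(\cdot|a)$ is extreme in $K^*(\{1,2\}|a)$, the right-hand side equals $\theta^2$, by Lemma 10(ii)(b) with $3\perp\{1,2\}\mid Y$. Since also $K\subseteq K^*$, the image of $K^*$ under the affine map $p\mapsto(p(X_1|a),p(X_1X_2|a))$ is the convex hull of $\{(\theta,\theta^2)\colon\theta\in[0,1]\}$. So $K^*$ is not a polytope.

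### A.3 The Path

Consider the path $1,2,3,4$, with $X_1,X_4$ binary, $\mathcal X_2=\{a,b,c\}$ and $\mathcal X_3=\{d,e,e'\}$. For $\theta\in[0,1]$, let $3p_\theta(x_2,x_3)$ be given by:

| | $d$ | $e$ | $e'$ |
|---|---|---|---|
| $a$ | $\theta$ | $0$ | $0$ |
| $b$ | $1$ | $\theta$ | $1-\theta$ |
| $c$ | $0$ | $0$ | $1-\theta$ |

Complete $p_\theta$ to a Markov chain as follows. The variable $X_1$ equals 1 with probability $\theta$ given $b$, and is zero otherwise. The variable $X_4$ equals 1 with probability $1/(1+\theta)$ given $d$, and is zero otherwise. Let $K$ be the set of these $p_\theta$.

All edge marginals are affine in $\theta$, with $p_\theta(\mathbb I_dX_4)=1/3$. The marginals of $X_2$ and of $X_3$ each determine $\theta$, so every $p\in K^*$ has the edge marginals of a single $p_\theta$.

Throughout $K^*$ we have $p(\mathbb I_b(\mathbb I_d-1/2))=0$. Lemma 10(ii)(a), with $1\perp3\mid2$, gives
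$$p(X_1\mathbb I_b\mathbb I_d)=\tfrac12p(X_1\mathbb I_b)=\theta/3=p(\mathbb I_a\mathbb I_d).$$
A second application, with $4\perp\{1,2\}\mid3$ and $f=X_1\mathbb I_b-\mathbb I_a$, gives
$$p(X_1\mathbb I_b\mathbb I_dX_4)=p(\mathbb I_a\mathbb I_dX_4)=\tfrac13-p(\mathbb I_b\mathbb I_dX_4).$$
If $p(\cdot|b)$ is extreme in $K^*(\{3,4\}|b)$, the left-hand side equals $\theta\,p(\mathbb I_b\mathbb I_dX_4)$ by Lemma 10(ii)(b), and therefore $3p(\mathbb I_b\mathbb I_dX_4)=1/(1+\theta)$.

Because $p(b)=2/3$, the map $p\mapsto(3p(\mathbb I_b\mathbb I_e),3p(\mathbb I_b\mathbb I_dX_4))$ is an affine function of $p(\cdot|b)$. It thus takes $K^*$ onto the convex hull of $\{(\theta,1/(1+\theta))\colon\theta\in[0,1]\}$, so $K^*$ is not a polytope.

### A.4 A Path and an Isolated Node

Consider the path $X_1,Y,X_2$ and an isolated $X_3$, with the spaces of Section A.2. For $\theta\in[1/4,1/2]$, call an everywhere positive mass function $Q$ on $\mathcal X_1\times\mathcal X_3$ *$\theta$-admissible* if
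$$Q(X_1=1|x_3)\in[\theta,2\theta-\tfrac14]\quad\text{and}\quad Q(X_3=1|x_1)\in[\tfrac14,\tfrac12]\quad\text{for all }x_1,x_3.$$
Define $p_{\theta,Q}$ as follows. The variable $Y$ is distributed as in Section A.2. Given $a$, the pair $(X_1,X_3)$ has distribution $Q$, and $X_2$ independently equals 1 with probability $\theta$. Given any other value of $Y$, the three variables are independent, $X_1$ and $X_2$ are uniform, and $X_3$ is distributed as under $Q$.

The set $K$ of all these $p_{\theta,Q}$ is compact, and its elements are everywhere positive. Its clique marginals are a rational triangle and two rational segments. When $Q$ is a product, $p_{\theta,Q}$ is Gibbs.

We first verify the condition of Lemma 10(iv) for $p=p_{\theta,Q}$ and non-empty $I,O$. By Lemma 3, it suffices that $p(\cdot|x_S,x_I)$ equals $p(\cdot|x_S)$, or equals the corresponding conditional of a Gibbs element of $K$.

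- If $3\in I\cup S$, use the Gibbs element obtained by replacing $Q$ with the product of $Q(\cdot|x_3)$ and the $X_3$-marginal of $Q$.
- If $3\notin I\cup S\cup O$, replace $Q$ with the product of its marginals.
- If $O=\{3\}$, or if $(I,O,S)=(\{1\},\{2,3\},\{Y\})$, replace $Q$ with the product of its $X_1$-marginal and the distribution of $X_3$ given $x_S,x_I$.
- The only remaining case is $(I,O,S)=(\{2\},\{1,3\},\{Y\})$, where conditioning on $x_2$ has no effect.

All these products are $\theta$-admissible, so $K\subseteq K^*$.

Conversely, let $p\in K^*$ be such that $Q=p(\cdot|a)$ is extreme in $K^*(\{1,3\}|a)$, and put $\theta:=p(X_2|a)$. By Lemma 10(ii)(b), $p(X_2|a,x_3)=\theta$ for both values of $x_3$. Since $3\perp\{1,Y,2\}\mid\emptyset$, the conditional $p(\cdot|x_3)$ has edge marginals in the sets $K_C$, and these have the same parameter $\theta$. Hence $Q(X_1=1|x_3)\in[\theta,2\theta-1/4]$. Since $\{1,Y\}\perp3\mid\emptyset$, also $Q(X_3=1|x_1)\in[1/4,1/2]$. So $K^*(\{1,3\}|a)$ is the convex hull of the admissible $Q$.

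Suppose that $K^*$ is a polytope. Then so is this convex hull. All its elements satisfy $Q(1,1)\leq Q(1,0)$, so equality defines a face. The projective map
$$Q\mapsto(\xi_0,\xi_1):=\frac{\big(Q(X_3=0),\,Q(X_3=1)\big)}{Q(1,0)}$$
takes this face to a polygon. An admissible $Q$ in the face has $1/\xi_j=Q(X_1=1|X_3=j)$. So $\xi_0\leq4$ and $1/\xi_1\leq2/\xi_0-1/4$, that is,
$$\xi_1\geq\frac{4\xi_0}{8-\xi_0}.\tag{6}$$
The right-hand side is strictly convex, so (6) holds on the whole polygon.

For each $\theta\in[1/4,1/2]$, consider the $Q$ with $Q(1,1)=Q(1,0)$, $1/\xi_0=\theta$ and $1/\xi_1=2\theta-1/4$. Its odds for $X_3=1$ are 1 given $X_1=1$. Given $X_1=0$, they are
$$\frac{\theta}{2\theta-1/4}\cdot\frac{5/4-2\theta}{1-\theta}\in\big[\tfrac13,1\big],$$
because the two factors lie in $[2/3,1]$ and $[1/2,1]$. So this $Q$ is $\theta$-admissible, and it attains equality in (6). The polygon therefore has infinitely many extreme points, a contradiction.
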